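# Linear Convergence of Evolution Strategies with Line Search: Without Ergodicity Assumption and Beyond the Sphere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Evolution Strategies with recombination whose learning rate is chosen by a line search. Gissler, Auger and Hansen obtained their convergence rate on the sphere function, for a step-size proportional to the distance to the optimum. When the line search starts from the previous learning rate, their theorem is conditional on an ergodicity assumption.

We show that this assumption is false for their dichotomic line search with bisection. We then prove that the rate exists nevertheless, in every dimension $n\ge2$ and from every initial state, once the tolerance of the search is below a dimension-free threshold. We obtain its limit in large dimension and show that this limit is positive. For elitist line searches, we also remove the restrictions on the function and on the step-size. An implementable algorithm converges almost surely, from any start and at a deterministic positive rate, on a class that includes all $C^2$ strongly convex functions with Lipschitz gradient.

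## KEYWORDS

Evolution Strategy, line search, convergence rate, invariant measure

## 1 INTRODUCTION

An Evolution Strategy (ES) minimizes a function $f:\mathbb R^n\to\mathbb R$ by ranking random candidate solutions. Given a mean $X_t$ and a step-size $\sigma_t$, the $(\mu/\mu,\lambda)$-ES draws independent standard Gaussian vectors $U^1,\dots,U^\lambda$ and finds a permutation $\varphi$ that sorts the values $f(X_t+\sigma_tU^i)$ increasingly. It then sets

$$X_{t+1}=X_t+\kappa_{t+1}\sigma_tS_{t+1},\qquad S_{t+1}=\sum_{i=1}^\mu w_iU^{\varphi(i)}.\tag{1}$$

Gissler, Auger and Hansen [8] choose the learning rate $\kappa_{t+1}$ by a line search along $S_{t+1}$. Let the optimum be at $0$, and let one line search cost $C_{\rm LS}$ evaluations. The algorithm has convergence rate $\mathrm{CR}$ if

$$\lim_{t\to\infty}\frac1{(\lambda+C_{\rm LS})\,t}\ln\frac{\|X_t\|}{\|X_0\|}=-\mathrm{CR}\quad\text{almost surely and in }L^1.\tag{2}$$

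The almost sure limit is established in [8, Theorem 2.4] under three restrictions: $f$ is the sphere function, $\sigma_t$ is proportional to $\|X_t\|$, and the line search ignores $\kappa_t$. Theorem 2.6 of [8] replaces the last restriction by an assumption, (A3), which requires $(X_t/\|X_t\|,\kappa_t)$ to be irreducible and positive recurrent. The limit $n\to\infty$ needs a further assumption, (A5), that the invariant laws of $\kappa_t$ converge. Both are left unproved for the dichotomic line search [8, Theorems 4.3 and 4.4].

We address the three restrictions in two steps.

- **Line search with memory.** For the dichotomic search with bisection, (A3) is false (Proposition 3.2). For all small tolerances, we prove the rate formulas of [8] with neither (A3) nor (A5) (Theorems 3.8 and 3.9).
- **General functions and adaptive step-size.** For perfect line search and for elitist searches of finite cost, we prove (2) with $\mathrm{CR}>0$ on a class of smooth, possibly nonconvex functions. With a search of finite cost, the step-size needs no knowledge of the optimum (Theorem 4.3).

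In the first result, $\ln\kappa_t$ is a random walk whose transition probabilities depend on its position and whose steps generate a dense subgroup of $\mathbb R$. Related walks have been analyzed when the steps are commensurable, as for adaptive quantizers [9], and for a single irrational rotation [5]. Here there are many rationally independent steps.

The work closest to the second result concerns recombination without line search. Touré, Auger and Hansen [16] prove that a rate exists on smooth scaling-invariant functions, and leave its sign open. Gissler [7] proves convergence to a nondegenerate local minimum at the rate of the quadratic model. That theorem allows multimodal functions. It holds with high probability, for a nearby start, a small learning rate and a large damping. We borrow from it the idea of comparing with the quadratic model. Bounds on the speed of convergence, rather than an exact limit, are known for the $(1+1)$-ES [1, 11, 13], for random line search [14] and for a rank-based method [17].

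Section 2 gives a substitute for the ergodic theorem. Section 3 applies it to the dichotomic line search, and Section 4 to general functions. Section 5 discusses what remains open.

**Notations.** Throughout, $n\ge2$, $\mu<\lambda$, and $w_1\ge\dots\ge w_\mu>0$ sum to one. We set $w_i=0$ for $i>\mu$, $\mu_{\rm w}=1/\sum w_i^2$ and $\bar\imath=\sum iw_i$. The first coordinate of $x$ is $[x]_1$, and $G$ is a standard Gaussian vector in $\mathbb R^n$. We write $S_{\mathcal N}=\sum w_i\mathcal N^{i:\lambda}$, where the $\mathcal N^{i:\lambda}$ are the increasing order statistics of $\lambda$ independent standard normal variables. Expectation given the first $t$ iterations is $\mathbb E_t$. Invariant measures are probability measures.

## 2 LINEAR CONVERGENCE WITHOUT IRREDUCIBILITY

For each fixed permutation, the sum in (1) is distributed as $G/\sqrt{\mu_{\rm w}}$. Hence, whatever $f$ is,

$$\mathbb E_t\Phi(S_{t+1})\le\lambda!\ \mathbb E\Phi(G/\sqrt{\mu_{\rm w}})\qquad\text{for all }\Phi\ge0.\tag{3}$$

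Moreover,

$$\|X_{t+1}\|\ge\|X_t\|\sin\angle(X_t,S_{t+1}).\tag{4}$$

By (3), the logarithm of this sine has a bounded conditional second moment. In particular, $X_t\ne0$ almost surely.

We often use the strong law for martingales: if $(D_t)$ is adapted and bounded in $L^2$, then $\frac1t\sum_{k<t}(D_{k+1}-\mathbb E_kD_{k+1})\to0$ almost surely. The next lemma adapts an argument of Breiman [4].

**Lemma 2.1.** *Let $(Z_t)$ be an adapted process in a locally compact separable metric space. Let $P$ be a Feller kernel, that is, one that preserves bounded continuous functions. Assume that the measures $\hat\pi_t=\frac1t\sum_{k<t}\delta_{Z_k}$ are almost surely tight, and that for each bounded continuous $\psi$,*

$$\frac1t\sum_{k<t}\big(\mathbb E_k\psi(Z_{k+1})-P\psi(Z_k)\big)\to0\quad\text{almost surely}.\tag{5}$$

*Then almost surely all weak limit points of $(\hat\pi_t)$ are invariant for $P$. If $P$ has at most one invariant measure, it has exactly one, and $\hat\pi_t$ converges to it almost surely.*

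*Proof.* By the strong law and (5), almost surely $\hat\pi_t(\psi)-\hat\pi_t(P\psi)\to0$ for all $\psi$ in a countable dense set of compactly supported continuous functions. Since $P\psi$ is bounded and continuous, every limit point $\pi$ satisfies $\pi(\psi)=\pi(P\psi)$. Tightness gives the last claim. □

Tightness will follow from a standard drift argument.

**Lemma 2.2.** *Let $(\ell_t)$ be real and adapted, with $\mathbb E_t(\ell_{t+1}-\ell_t)^2\le C$. Assume that $\operatorname{sign}(\ell_t)\,\mathbb E_t(\ell_{t+1}-\ell_t)\le-c<0$ whenever $|\ell_t|\ge R_0$. Then the empirical measures of $(\ell_t)$ are almost surely tight.*

*Proof.* For an integer $R\ge R_0$, the function $\psi(\ell)=\sqrt{R^2+\ell^2}$ is 1-Lipschitz and has $\psi''\le1/R$. Taylor's formula gives

$$\mathbb E_t\psi(\ell_{t+1})-\psi(\ell_t)\le-\frac c{\sqrt2}\mathbf 1_{|\ell_t|\ge R}+\frac{R_0\sqrt C+C}{R}.$$

Sum over $t$, and use the strong law and $\psi\ge0$. The upper frequency of the times with $|\ell_t|\ge R$ is then $O(1/R)$. □

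## 3 DICHOTOMIC LINE SEARCH

In this section $f(x)=\|x\|^2$ and $\sigma_t=\alpha\|X_t\|/n$, for an arbitrary $\alpha>0$. We use Algorithm 2 of [8] with $\beta=1/2$ and tolerance $\varepsilon\le3/2$. It starts from the interval $[\kappa_t/2,2\kappa_t]$ and replaces the worse endpoint by the midpoint until the length is below $\varepsilon\kappa_t$. It then returns the better endpoint.

Let $N\ge2$ be the smallest power of two with $3/(2N)<\varepsilon$, so that $C_{\rm LS}=2+\log_2N$. Put

$$m_j=\frac{N+3j}{2N},\qquad a_j=\ln m_j\qquad(0\le j\le N),$$

and let $m(k)$ be the $m_j$ nearest to $k\in\mathbb R$.

Along the search line, $f$ is a parabola in $\kappa$ with some vertex $K_{t+1}\in\mathbb R$. Each bisection keeps the point of the interval nearest to this vertex. Therefore, almost surely,

$$\kappa_{t+1}=\kappa_t\,m(K_{t+1}/\kappa_t)\le\max(\kappa_t/2,\,2K_{t+1}).\tag{6}$$

By rotation invariance, the $K_t$ are independent copies of

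$$K=-\frac{n[S]_1}{\alpha\|S\|^2}.$$

Here $S$ is the step from the point $e_1$, obtained by sorting the keys $2[U^i]_1+\alpha\|U^i\|^2/n$. Thus $(\kappa_t)$ is a Markov chain.

By the law of large numbers, $([S]_1,\|S\|^2/n)$ converges in law to $(S_{\mathcal N},1/\mu_{\rm w})$ as $n\to\infty$. We include $n=\infty$ in (6) by setting $K=-\mu_{\rm w}S_{\mathcal N}/\alpha$.

### 3.1 The Chain of Learning Rates

In Sections 3.1 and 3.2, constants $c,C>0$ depend only on $\alpha$, $\lambda$ and the weights. They never depend on $n$ or $N$.

Define $\tau(t)=(1+t^2/n)^{-n}$, and $\tau(t)=e^{-t^2}$ for $n=\infty$. This function decreases in $n$ and satisfies

$$e^{-t^2}\le\tau(t)\le\frac1{1+t^2},\qquad\tau(xt)\ge\tau(t)^{x^2}\quad(x\ge1).\tag{7}$$

**Lemma 3.1.** *There is $A\ge2$ such that, for all $2\le n\le\infty$ and $t,z>0$:*

*(i) $\mathbb P(t\le K\le te^z)\le Az$;*

*(ii) $\mathbb P(K\ge1/A)\ge1/2+1/A$;*

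*(iii) $\mathbb P(K>t)\le A\tau(t)^{1/A}$;*

*(iv) the law of $K$ dominates $A^{-1}\tau(k)^A\,dk$ on $(0,\infty)$.*

*Moreover, $\mathbb P(S_{\mathcal N}<0)>1/2$ and $\mathbb ES_{\mathcal N}<0$.*

*Proof.* Properties (i), (iii) and (iv) pass to the limit $n\to\infty$, so we prove them for finite $n$. By (7), we may replace $K$ in them by its fixed multiple $J=-n[\xi]_1/\|\xi\|^2$, where $\xi=\sqrt{\mu_{\rm w}}S$.

(i) By (3), it suffices to bound the density of $\ln|T|-\ln\|G\|$, where $T=[G]_1/\|G\|$ is independent of $\|G\|$. For $n\ge4$, the density of $\ln|T|$ at $\ln x$ is at most $2\sqrt n\,x(1-x^2)^{(n-3)/2}\le4$. For $n=2,3$, the density of $\ln\|G\|$ is bounded.

(ii) Sorting minimizes the weighted sum of the keys over all permutations. Write this optimality for the sample $U$ and for the sample $-U$, each time against the permutation selected for the other. Adding the two inequalities cancels the norm terms and gives

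$$[S(U)]_1+[S(-U)]_1\le0.$$

Almost surely, at least one of these two terms is negative. Both are negative near $U^i=x\,(i-\frac{\lambda+1}2)e_1$ for small $x>0$, because $\bar\imath<(\lambda+1)/2$. Hence $\mathbb P([S]_1<0)>1/2$ and $\mathbb E[S]_1<0$. The same argument applies to $S_{\mathcal N}$. Convergence in law then gives one $A$ for all $n$.

(iii) Let $u=t^2/n$. By Chernoff's bound and $u/(1+u)\le\ln(1+u)$,

$$\mathbb P\big(n[G]_1>t\|G\|^2\big)\le\mathbb Ee^{(t[G]_1-u\|G\|^2)/2}=(1+u)^{-n/2}e^{\frac{nu}{8(1+u)}}\le\tau(t)^{3/8}.$$

Now apply (3).

(iv) We first find $b_n\in(0,1]$, equal to 1 for large $n$, such that the law of $\xi$ dominates $c$ times the law of $G$ on

$$B_n=\{x:[x]_1\le0,\ \|x\|^2\le2nb_n^2\}.$$

The unsorted sum $\xi^0=\sqrt{\mu_{\rm w}}\sum w_iU^i$ is standard Gaussian. It is independent of the residuals $R^i=U^i-\sqrt{\mu_{\rm w}}w_i\xi^0$, which form a standard Gaussian vector of the subspace $\sum w_iR^i=0$. It suffices to find an event on the residuals, of probability at least $c$, on which the keys are increasing for all $\xi^0\in B_n$.

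For large $n$, require $[R^{i+1}-R^i]_1\ge5\alpha$ and $\|R^i\|^2\le2n$ for all $i$. The first condition has a positive probability independent of $n$, and the probability of the second tends to one. For $\xi^0\in B_n$ we get $[U^{i+1}-U^i]_1\ge5\alpha$ and $\|U^i\|^2\le8n$, so the keys increase.

For each remaining $n$, the keys increase strictly at $\xi^0=0$ and $R^i=x(i-\bar\imath)e_1$, for small $x>0$. We take a neighborhood of these residuals and a small $b_n$.

Now fix $k>0$ and put $\varrho=(1+4k^2/n)^{-1/2}$. Let $x=-[\xi]_1$, and let $R$ be the norm of the other coordinates. The event $b_n\varrho\sqrt n/2\le R\le b_n\varrho\sqrt n$ has Gaussian probability at least

$$(b_n\varrho)^{n-1}\,\mathbb P(n/4\le\chi^2_{n-1}\le n)\ge c\varrho^n.$$

For such $R$, the map $x\mapsto J=nx/(x^2+R^2)$ increases on $[0,R]$ from $0$ to $n/(2R)>k$, with slope at most $n/R^2\le C\varrho^{-2}$. It takes the value $k$ at some $x\le2kR^2/n\le2k\varrho$. The corresponding points lie in $B_n$, and $e^{-x^2/2}\ge e^{-n(1-\varrho^2)/2}\ge\varrho^n$. So the density of $J$ at $k$ is at least $c\varrho^{2n+2}\ge c\,\tau(k)^6$. □

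The chain $y_t=\ln\kappa_t$ moves from $y$ to $y+a_j$ with probability $p_j(y)=\mathbb P(m(Ke^{-y})=m_j)$. We identify measures in the variables $y$ and $\kappa=e^y$. The set on which $m(\cdot)=m_j$ is an interval whose intersection with $[1/2,2]$ has length at least $3/(4N)$. Hence Lemma 3.1 and (7) give

$$|p_j(y)-p_j(y')|\le2A|y-y'|,\qquad Np_j(y)\ge c\,\kappa\,\tau(\kappa)^{4A}.\tag{8}$$

**Proposition 3.2.** *For every $\varepsilon\le3/2$, all invariant measures of $(\kappa_t)$ are atomless. Assumption (A3) of [8] fails, even after restriction to any absorbing set of states.*

*Proof.* Suppose that an invariant measure has an atom at $\kappa_0$. The set $\kappa_0\mathbb Q$ and its complement are both absorbing, so conditioning on $\kappa_0\mathbb Q$ gives another invariant measure. Take a prime factor of the odd number $N+3$, and let $v(\kappa)$ be its exponent in the rational number $\kappa/\kappa_0$. The denominators of the $m_j$ are powers of two, so $v(\kappa_t)$ never decreases. It increases with probability at least $p_1(y_t)>0$. Thus $\mathbb E\arctan v(\kappa_t)$ strictly increases, which contradicts invariance.

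For an irreducible positive recurrent chain, every nonempty absorbing set has full invariant measure [12, Proposition 4.2.3 and Theorem 10.4.9]. Under (A3), this applies to the states with $\kappa\in\kappa_0\mathbb Q$, for an initial value $\kappa_0$. The invariant law of $\kappa_t$ would then have atoms. □

This covers the setting $\beta=0.5$, $\varepsilon=0.2$ simulated in [8]. It also shows that, from a deterministic start, the law of $\kappa_t$ is singular to every invariant measure at all times.

**Lemma 3.3.** *There are $\theta,s\in(0,1)$, depending only on $A$, such that every invariant measure $\pi$ satisfies*

$$\int\big(\kappa^{-\theta}+\tau(\kappa)^{-\theta}\big)\,d\pi\le C,\qquad\int(Np_j)^{-2s}\,d\pi\le C\quad(0\le j\le N).$$

*Proof.* Choose $\theta<1/(8A)$ so small that $\gamma=(\frac12+\frac1A)2^{-\theta}+(\frac12-\frac1A)2^\theta<1$. When $\kappa_t\le1/(2A)$, it doubles with probability at least $1/2+1/A$. It is never more than halved. Hence $\mathbb E_t\kappa_{t+1}^{-\theta}\le\gamma\kappa_t^{-\theta}+C$. By iteration, invariance and Jensen's inequality,

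$$\int\min(\kappa^{-\theta},M)\,d\pi\le\int\min(\gamma^t\kappa^{-\theta},M)\,d\pi+\frac C{1-\gamma}.$$

Let $t\to\infty$ and then $M\to\infty$ to bound $\int\kappa^{-\theta}d\pi$.

By (6), $\pi(\kappa>x)\le\pi(\kappa>2x)+\mathbb P(K>x/2)$. Iterating and using (7), we get for $x\ge1$

$$\pi(\kappa>x)\le A\,\tau(x/2)^{1/(2A)}\sum_{i\ge0}(2^{i-1}x)^{-1/A}\le C\tau(x)^{1/(8A)}.$$

This bounds $\int\tau(\kappa)^{-\theta}d\pi$. The last claim follows from (8) and the Cauchy–Schwarz inequality, with $s=\theta/(16A)$. □

### 3.2 Uniqueness of the Invariant Measure

We show that every invariant measure dominates a multiple of Lebesgue measure on $I=[-1,1]$. We smooth it with the kernel $\rho_\delta(y)=e^{-|y|/\delta}/(2\delta)$, prove a lower bound at one small scale $\delta$, and carry this bound to all finer scales.

The first ingredient is arithmetic. A *word of length $\ell$* is a sum of $\ell$ terms of the form $\pm a_j$. The construction below is of Hermite–Padé type, a classical method for logarithms of rationals close to one; see Baker [3].

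**Lemma 3.4.** *For every $\eta>0$ there is $E_1$ such that, for all $N\ge E_1$ and $\delta\in(0,1)$, each point of $[-2,2]$ is within $\delta$ of a word of length at most $N^{E_1}\delta^{-\eta}$.*

*Proof.* Fix an integer $q\ge10$ with $18/(q-7)\le\eta$, and let $N$ be large in terms of $q$. Put $n_j=N+3j$. For an integer $r\ge1$, expand

$$\frac{x^r}{\prod_{j=0}^q(x+n_j)^r}=\sum_{j=0}^q\sum_{i=1}^r\frac{c_{ji}}{(x+n_j)^i}.\tag{9}$$

The decay at infinity gives $\sum_jc_{j1}=0$. The number $c_{ji}$ is the coefficient of $u^{r-i}$ in

$$(u-n_j)^r\prod_{l\ne j}\big(u+3(l-j)\big)^{-r}.$$

Up to order $r-i$, the coefficients of the first factor are multiples of $n_j^i$. Those of the product become integers when multiplied by $(3\cdot q!)^{(q+1)r}$. Also, $|c_{ji}|\le(5N)^r$ by Cauchy's estimate on $|u|=1$.

The integral of (9) over $(0,\infty)$ equals

$$-\sum_jc_{j1}a_j+\sum_j\sum_{i\ge2}\frac{c_{ji}}{(i-1)n_j^{i-1}}.$$

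It is at most $\int_0^\infty(x+N)^{-qr}dx\le N^{1-qr}$. Restricting to $[N,2N]$ shows that it is at least $N^{-qr}6^{-(q+1)r}$.

Multiply the integral by $\operatorname{lcm}(1,\dots,r)\,(3\cdot q!)^{(q+1)r}$, and recall Chebyshev's bound $\operatorname{lcm}(1,\dots,r)\le4^r$. We obtain a number $\Lambda_r=z_r+g_r$, where $z_r$ is an integer and $g_r$ is a word. For large $N$ and all $r\ge1$,

$$|z_r|\le N^{2r},\qquad\operatorname{length}(g_r)\le N^{2r},\qquad N^{-(q+1)r}\le\Lambda_r\le N^{-(q-2)r}.$$

Next we eliminate the integer term. For $k\ge1$, let $r=(q-2)k$ and $r'=(q+4)k$, so that $|z_r|\Lambda_{r'}\le\Lambda_r/2$. If $z_{r'}=0$, put $\gamma_k=\Lambda_{r'}$. Otherwise put

$$\gamma_k=|z_{r'}\Lambda_r-z_r\Lambda_{r'}|=|z_{r'}g_r-z_rg_{r'}|,$$

which lies between $\Lambda_r/2$ and $2N^{2r'}\Lambda_r$. In both cases $\gamma_k$ is a word of length at most $N^{5qk}$, and

$$N^{-(q^2+6q)k}\le\gamma_k\le N^{-(q^2-7q)k}.$$

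Approximate a point of $[-2,2]$ greedily by multiples of $\gamma_1,\gamma_2,\dots$. Stage $k$ uses at most $2N^{13qk+q^2}$ copies of $\gamma_k$ and leaves an error of at most $\gamma_k$. Stop at the first $k$ with $N^{-(q^2-7q)k}\le\delta$. The total length is at most

$$4N^{18qk+q^2}\le4N^{q^2+18q}\delta^{-18/(q-7)}.\qquad\square$$

For the initial scale we use van der Corput's estimate [15, Theorem 5.13]. Let $k\ge2$ and $H=2^{k-1}$. If $\phi$ is a real $C^k$ function with $\Lambda\le|\phi^{(k)}|\le4^k\Lambda$ on $[0,N]$, then

$$\sum_{j=1}^Ne^{2\pi{\rm i}\phi(j)}=O_k\big(N\Lambda^{1/(2H-2)}+N^{1-2/H}\Lambda^{-1/(2H-2)}\big).\tag{10}$$

**Lemma 3.5.** *For each $E\ge1$ there are $b>0$ and $N_1$, depending only on $A$ and $E$, with the following property. For $N\ge N_1$ and $\delta=N^{-E}$, every invariant measure satisfies $\pi*\rho_\delta\ge2b$ on $I$.*

*Proof.* Let $Q$ be uniform on $\{a_1,\dots,a_N\}$, with Fourier transform $\hat Q(\zeta)$. As $N\to\infty$, $Q$ converges to the law $Q_\infty$ of the logarithm of a uniform variable on $[1/2,2]$.

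For $1\le|\zeta|\le\sqrt N$, comparison with the integral gives $\hat Q(\zeta)=O(1/|\zeta|+|\zeta|/N)=O(1/|\zeta|)$. For $N^{k-3/2}\le|\zeta|\le N^{k-1/2}$ with $k\ge2$, apply (10) with $\Lambda$ of order $|\zeta|N^{-k}$. Both terms save a power of $N$, since $2/H>3/(4H-4)$. So there is $\gamma=\gamma(E)>0$ with

$$\hat Q(\zeta)=O_E\big((1+|\zeta|)^{-\gamma}\big)\qquad\text{for }|\zeta|\le N^{3E}.$$

By Lemma 3.3, there is a constant $R$ with $\pi(|y|\le R)\ge1/2$. Fix an integer $t$ with $t\gamma\ge2$ and $t\ln2>R+1$.

The transform $\hat\rho_\delta(\zeta)=1/(1+\delta^2\zeta^2)$ has integral at most $2N^{-E}$ over $|\zeta|>N^{3E}$. By dominated convergence and Fourier inversion, $Q^{*t}*\rho_\delta$ converges uniformly to the density of $Q_\infty^{*t}$. That density is continuous and positive on $[-R-1,R+1]$.

Finally, by (8), the $t$-step law from any $y\in[-R,R]$ dominates a fixed positive multiple of $Q^{*t}$ translated by $y$. Integrate over $\pi$ and convolve with $\rho_\delta$. □

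The next lemma says that the ratio of two consecutive smoothings is almost invariant under each step. It is essential that the exponent of $\delta$ exceeds one.

**Lemma 3.6.** *Let $\pi$ be invariant and $\delta>0$. Put $u=\pi*\rho_\delta$, $v=\pi*\rho_{2\delta}$, $v_j=(p_j\pi)*\rho_{2\delta}$ and $h=u/v$. Then $0\le h\le2$, $h$ is $(3/\delta)$-Lipschitz, and*

$$\sum_{j=0}^N\int v_j(y)\big(h(y+a_j)-h(y)\big)^2dy\le CN^2\delta^{1+s}.\tag{11}$$

*Proof.* The first two claims follow from $\rho_\delta\le2\rho_{2\delta}$ and $|\rho_\delta'|\le\rho_\delta/\delta$.

Let $u_j=(p_j\pi)*\rho_\delta$ and $h_j=u_j/v_j\in[0,2]$. Since $\sum p_j=1$ and $\pi$ is invariant,

$$\sum_ju_j(y)=u(y)=\sum_ju_j(y-a_j),$$

and likewise for $v$. Expanding the squares shows that

$$\sum_j\int v_j(h_j-h)^2=\sum_j\int v_jh_j^2-\int vh^2=\sum_j\int v_j\big(h_j-h(\cdot+a_j)\big)^2.$$

So the left side of (11) is at most $4\sum_j\int v_j(h_j-h)^2$.

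Let $Y\sim\pi$, and let $W$ be $Y$ plus independent noise of density $\rho_{2\delta}$. Let $Y'$ be a copy of $Y$ that is conditionally independent of $Y$ given $W$. Then $W$ has density $v$, and $\mathbb E|Y-Y'|^4\le C\delta^4$.

The variable $\chi=\rho_\delta(W-Y)/\rho_{2\delta}(W-Y)-h(W)$ lies in $[-2,2]$ and is centered given $W$. Writing $p=p_j(Y)$ and $p'=p_j(Y')$, we have

$$(u_j-hv_j)(W)=v(W)\,\mathbb E[(p-p')\chi\mid W],\qquad\mathbb E[p+p'\mid W]=\frac{2v_j(W)}{v(W)}.$$

The conditional Cauchy–Schwarz inequality now gives

$$\int v_j(h_j-h)^2\le8\,\mathbb E\frac{(p-p')^2}{p+p'}\le8\,\mathbb E\big[|p-p'|^{1+s}p^{-s}\big]\le CN^s\delta^{1+s}.$$

The last step uses (8), Cauchy–Schwarz and Lemma 3.3. Sum over $j$. □

We combine the three lemmas by summing increments of $h$ along paths, as in the comparison method of Diaconis and Saloff-Coste [6].

**Proposition 3.7.** *There is $N_0$, depending only on $\alpha$, $\lambda$ and the weights, such that the chain (6) has at most one invariant measure for all $N\ge N_0$ and $2\le n\le\infty$.*

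*Proof.* Take $E_1$ from Lemma 3.4 with $\eta=s/16$. Put $E=4(2E_1+3)/s$, and take $b$ from Lemma 3.5. Let $\pi$ be invariant. We claim that, for large $N$ and all $\delta\le N^{-E}$,

$$\pi*\rho_{2\delta}\ge b\ \text{ on }I\quad\Longrightarrow\quad\pi*\rho_\delta\ge(1-C\delta^{s/6})\,\pi*\rho_{2\delta}\ \text{ on }I.\tag{12}$$

We use the notation of Lemma 3.6. Since $p_j\ge c/N$ on $[-2,2]$, we have on $I$ that $v_j\ge(c/N)(v-\rho_{2\delta}(1))\ge cb/(2N)$. Hence, for every $j$,

$$\int_I\big(h(y+a_j)-h(y)\big)^2dy\le CN^3\delta^{1+s}.\tag{13}$$

Let $\omega=\max_Ih-\min_Ih$. We show that $\omega\le C\delta^{s/6}$, and may assume $\omega\ge50\delta$. Put $r=\omega\delta/50\ge\delta^2$.

By the Lipschitz bound, there are $x_0,x_1\in[-1+2r,1-2r]$ with $h(x_1)-h(x_0)\ge\omega-12r/\delta$. Lemma 3.4 gives a word $g$ of length $\ell\le N^{E_1}\delta^{-s/8}$ with $|x_0+g-x_1|\le\delta^2$. Therefore

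$$h(x_0+g+z)-h(x_0+z)\ge\omega-21r/\delta\ge\omega/2\qquad(|z|\le r).$$

Order the terms of $g$ into a path from $x_0$ as follows. From a nonpositive position take a positive term, and from a positive position take a negative term. If the required sign is no longer available, the remaining terms lead monotonically to $x_0+g$. Since $|a_j|\le\ln2$, the path stays in $[-1+r,1-r]$. Its translates by $|z|\le r$ therefore stay in $I$.

The triangle inequality in $L^2([-r,r])$ and (13) give

$$\frac\omega2\sqrt{2r}\le\ell\,(CN^3\delta^{1+s})^{1/2}.$$

Thus $\omega^3\le CN^{2E_1+3}\delta^{3s/4}\le C\delta^{s/2}$, as required.

For $\psi(y)=\max(1-|y|,0)$ we have $|\int\psi(u-v)|\le3\delta$ and $\int\psi v\ge b$. So a weighted average of $h$ over $I$ is within $3\delta/b$ of one. Together with the bound on $\omega$, this proves (12).

Let $\delta_i=2^{-i}N^{-E}$. For large $N$ we have $\prod_{i\ge1}(1-C\delta_i^{s/6})\ge1/2$. By Lemma 3.5, (12) and induction, $\pi*\rho_{\delta_i}\ge b$ on $I$ for all $i$. Hence $\pi$ dominates $b$ times Lebesgue measure on $I$.

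If there were two invariant measures, the normalized positive and negative parts of their difference would be invariant and mutually singular. Both would dominate $b$ times Lebesgue measure on $I$, which is impossible. □

### 3.3 Convergence Rate and Its Asymptotic Limit

**Theorem 3.8.** *Given $\alpha>0$, $\lambda$ and the weights, there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$.*

*The chain (6) has a unique invariant measure $\pi_n$ for every $2\le n\le\infty$. For finite $n$, consider the $(\mu/\mu,\lambda)$-ES on the sphere function with $\sigma_t=\alpha\|X_t\|/n$ and the dichotomic line search with $\beta=1/2$. From every $X_0\ne0$ and $\kappa_0>0$, it satisfies (2) with*

$$\mathrm{CR}_n=-\frac{\mathbb E\ln\|e_1+\frac\alpha n\kappa'S\|}{\lambda+C_{\rm LS}},\qquad\kappa'=\kappa\,m(K/\kappa),\tag{14}$$

*where $\kappa\sim\pi_n$ is independent of $S$.*

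*Proof.* The increments of $y_t$ are at most $\ln2$ in absolute value. By Lemma 3.1(ii) and (iii), the drift condition of Lemma 2.2 holds on both sides. The kernel is Feller by (8), and (5) is trivial. Lemma 2.1 and Proposition 3.7 give a unique $\pi_n$, and the empirical measures $\hat\pi_t$ of $(\kappa_t)$ converge to it almost surely.

Let $n$ be finite. Since $|K|\le n/(\alpha\|S\|)$ and $n\ge2$, (3) gives $\mathbb E|K|<\infty$. From $\kappa_{t+1}\le\kappa_t/2+2|K_{t+1}|$ we deduce that $\sup_t\mathbb E\kappa_t<\infty$, and that $\sup_t\int\kappa\,d\hat\pi_t<\infty$ almost surely.

Put $D_{t+1}=\ln(\|X_{t+1}\|/\|X_t\|)$. It is bounded below by (4), and above by $\ln(1+2\alpha\kappa_t\|S_{t+1}\|)$. So $(D_t)$ is bounded in $L^2$.

By rotation invariance, $\mathbb E_tD_{t+1}=d(\kappa_t)$ for a function with $d(\kappa)=O(1+\ln(1+\kappa))$. As $K$ has no atoms, $d$ is continuous by dominated convergence. The bound on $\int\kappa\,d\hat\pi_t$ makes $d$ uniformly integrable, so $\hat\pi_t(d)\to\pi_n(d)$.

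The strong law now gives $\frac1t\sum_{k\le t}D_k\to\pi_n(d)$ almost surely. These averages are bounded in $L^2$, so they also converge in $L^1$. □

**Theorem 3.9.** *For $\varepsilon\le\varepsilon_0$, the measures $\pi_n$ converge weakly to $\pi_\infty$, and*

$$\lim_{n\to\infty}n\,\mathrm{CR}_n=-\frac{\mathbb E\big[2\alpha\kappa'S_{\mathcal N}+(\alpha\kappa')^2/\mu_{\rm w}\big]}{2(\lambda+C_{\rm LS})},\tag{15}$$

*where $\kappa'$ is defined as in (14) with $n=\infty$. If $\varepsilon_0$ is chosen small enough, this limit is strictly positive.*

*Proof.* The family $(\pi_n)$ is tight by Lemma 3.3. The distribution functions of $K$ converge uniformly, because their limit is continuous. Hence so do the $p_j$. Every limit point of $(\pi_n)$ is therefore invariant for $n=\infty$, and equals $\pi_\infty$.

It follows that $n\ln\|e_1+\frac\alpha n\kappa'S\|^2$ converges in law to the variable inside the expectation in (15). By (4) and $\ln(1+x)\le x$,

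$$-\frac{n[S]_1^2}{\|S\|^2-[S]_1^2}\le n\ln\Big\|e_1+\frac\alpha n\kappa'S\Big\|^2\le2\alpha\kappa'[S]_1+(\alpha\kappa')^2\frac{\|S\|^2}n.$$

By Lemma 3.3, every fixed positive moment of $\pi_n$ is bounded for large $n$. With $\kappa'\le2\kappa$ and (3), both outer terms are bounded in $L^2$ for large $n$. Uniform integrability gives (15).

For the sign, let $n=\infty$. The limit is a positive multiple of $\mathbb E[2\kappa'K-\kappa'^2]$. For any real $k$ and $m=m(k)$,

$$2mk-m^2-\frac{m^2-1}2=k+\frac{(m-1)^2}2+(2m-1)(k-m)\ge k-\frac9{4N}.$$

Take $k=K/\kappa$ and multiply by $\kappa^2$. Invariance gives $\mathbb E\kappa'^2=\mathbb E\kappa^2$, so

$$\mathbb E[2\kappa'K-\kappa'^2]\ge\mathbb E\kappa\ \mathbb EK-\frac9{4N}\mathbb E\kappa^2.$$

Here $\mathbb EK>0$ by Lemma 3.1. Lemma 3.3 gives $\mathbb E\kappa\ge c$ and $\mathbb E\kappa^2\le C$, uniformly in $N$. The right side is thus positive for large $N$. □

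## 4 LINE SEARCH BEYOND THE SPHERE FUNCTION

We now turn to the restrictions on the function and on the step-size. Constants in this section may depend on $n$, on $f$ and on the algorithm. We assume the following.

**(F)** The function $f$ is a strictly increasing transformation of a function $F$ with $F(0)=0$ and $L$-Lipschitz gradient. For some $\nu>0$ and all $x$,

$$F(x)\ge\nu\|x\|^2/2,\qquad\|\nabla F(x)\|\ge\nu\|x\|.$$

Near $0$, $F(x)=F_H(x)+o(\|x\|^2)$, where $F_H(x)=x^\top Hx/2$ and $H$ is symmetric.

Then $H$ is positive definite and $F(x)\le L\|x\|^2/2$. Up to translation, every $C^2$ strongly convex function with Lipschitz gradient satisfies (F). Convexity is not required.

*Perfect line search* returns the smallest minimizer of $\kappa\mapsto f(x+\kappa v)$ on $[0,\infty)$. As in [8], we count it as free.

A *finite line search* is a deterministic procedure of constant cost that compares values $f(x+\kappa v)$, for $\kappa$ in a fixed finite set $\mathcal K$ with minimum $0$ and maximum $M>0$. It must return some $\kappa\in\mathcal K$ with $f(x+\kappa v)\le f(x)$. It must return $M$ when $\kappa\mapsto f(x+\kappa v)$ is strictly decreasing on $[0,M]$.

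We consider two settings.

**(S1)** The line search is perfect or finite, and $\sigma_t=\alpha\|X_t\|$ for some $\alpha>0$.

**(S2)** The line search is finite, and $\sigma_{t+1}=\Gamma(\kappa_{t+1})\sigma_t$, where $\Gamma:\mathcal K\to(0,\infty)$ satisfies $\Gamma(0)=1/2$ and $\Gamma(M)=2$.

Setting (S1) contains that of [8, Theorem 3.3]. Setting (S2) is implementable and resembles two-point step-size adaptation [10]. For example, run Algorithm 2 of [8] with any $\beta,\varepsilon$ and $\kappa_{\rm init}=1$, return $0$ if its result is worse than $x$, and take $\Gamma(\kappa)=\max(\kappa,1/2)$. The step-size then carries the memory of the search.

Following [2], we normalize by setting $Z_t=X_t/\sigma_t$. Its state space $\mathcal Z$ is the sphere of radius $1/\alpha$ under (S1), and $\mathbb R^n\setminus\{0\}$ under (S2).

Put $D_{t+1}=\ln F(X_t)-\ln F(X_{t+1})\ge0$. By (F) and (4), $\mathbb E_tD_{t+1}^2\le C$.

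**Lemma 4.1.** *Assume (F), and (S1) or (S2). Almost surely, the empirical measures of $(Z_t)$ are tight in $\mathcal Z$, and $\liminf\frac1t\sum_{k\le t}D_k>0$.*

*Proof.* Let $\ell_t=\ln(\sqrt{F(X_t)}/\sigma_t)$, which differs from $\ln\|Z_t\|$ by a bounded amount. Write $x,\sigma$ for the current state, and $e=\nabla F(x)/\|\nabla F(x)\|$. Tightness is trivial under (S1). Under (S2),

$$\ell_{t+1}-\ell_t=-D_{t+1}/2-\ln\Gamma(\kappa_{t+1}).$$

The gradient of $u\mapsto F(x+\sigma u)/(\sigma\|\nabla F(x)\|)$ differs from $e$ by at most $L\sigma\|u\|/(\nu\|x\|)$. Let $\ell_t\to+\infty$. With probability tending to one, uniformly in $x$, the ranking is that of the $\langle e,U^i\rangle$, and $F$ is strictly monotone on the searched segment, in the direction given by the sign of $\langle e,S_{t+1}\rangle$.

The search thus returns $M$ with limiting probability $p=\mathbb P(S_{\mathcal N}<0)$, and $0$ with limiting probability $1-p$. The drift of $\ell_t$ is at most $-(2p-1)\ln2+o(1)$, and $p>1/2$ by Lemma 3.1.

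A nonzero $\kappa_{t+1}$ requires $\kappa_{t+1}\sigma\|S_{t+1}\|\le(1+\sqrt{L/\nu})\|x\|$. By (3), this has vanishing probability as $\ell_t\to-\infty$. Then $\mathbb E_tD_{t+1}\to0$ by Cauchy–Schwarz, and the drift tends to $\ln2$. Lemma 2.2 gives tightness.

For the second claim, suppose $|\ell_t|\le R$, so that $\sigma/\|x\|$ lies between two positive constants. Put $M=1$ for perfect line search. Given $\varrho>0$, all samples lie in the ball of center $-2\varrho e$ and radius $\varrho$ with a fixed positive probability. In that case $S_{t+1}$ lies in this ball too. For $\varrho$ small in terms of $R$, and $0\le\kappa\le M$,

$$\frac d{d\kappa}F(x+\kappa\sigma S_{t+1})\le-\sigma\varrho\nu\|x\|+9LM\sigma^2\varrho^2\le-\sigma\varrho\nu\|x\|/2.$$

The search then reduces $F$ by a fixed fraction. Hence $\mathbb E_tD_{t+1}\ge c_R\mathbf 1_{|\ell_t|\le R}$ with $c_R>0$. Tightness and the strong law complete the proof. □

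On $F_H$, scale invariance makes $(Z_t)$ a Markov chain. Let $P_H$ be its kernel.

**Lemma 4.2.** *Under (S1) or (S2), $P_H$ has at most one invariant measure.*

*Proof.* Fix $z\in\mathcal Z$. We first show that the step $S$ hits every set $B$ of positive Lebesgue measure with positive probability.

Take a density point $v$ of $B$ with $z+v\ne0$. For small $x>0$, the samples $u^i=v+x(i-\bar\imath)H(z+v)$ are strictly ordered by $F_H(z+u^i)$, and $\sum w_iu^i=v$. The ordering persists in a neighborhood of $(u^i)$. As the linear map $u\mapsto\sum w_iu^i$ is surjective, the preimage of $B$ meets this neighborhood in a set of positive measure.

Write $\langle x,y\rangle_H=x^\top Hy$ and $O_z=\{y:\langle z,y\rangle_H>0\}$. Equip $\mathcal Z$ with surface or Lebesgue measure. We show that every subset of $O_z\cap\mathcal Z$ of positive measure is reached from $z$ with positive probability.

For perfect line search, consider the map

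$$v\mapsto v-z\,\frac{\langle v,v\rangle_H}{\langle z,v\rangle_H}.$$

Off the line $\mathbb Rz$, it is a smooth involution that exchanges $O_z$ and $-O_z$. If $S$ is the image of $v\in O_z$, the search moves $z$ to a positive multiple of $v$. The claim follows in this case.

A finite search returns $M$ whenever $z+MS$ lies in the ellipsoid $B_z=\{y:\langle y,y-z\rangle_H<0\}$. Under (S1), the radial projection of $B_z$ is all of $O_z\cap\mathcal Z$. Under (S2), the event $\langle z,S\rangle_H>0$ has positive probability and sends $z$ to $2z$. After $j$ such steps, the chain can reach any subset of positive measure of $2^{j-1}B_z$. These ellipsoids exhaust $O_z$.

Now let $B\subset\mathcal Z$ have positive measure, and take a density point $y$ of $B$ outside $\mathbb Rz$. The chain reaches the nonempty open set $O_z\cap O_y\cap\mathcal Z$. For each $z'$ in that set, $B\cap O_{z'}$ has positive measure. So the chain is irreducible. An irreducible chain has at most one invariant probability measure [12, Chapter 10]. □

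**Theorem 4.3.** *Assume (F), and (S1) or (S2). From every $X_0\ne0$, and every $\sigma_0>0$ under (S2), the $(\mu/\mu,\lambda)$-ES satisfies (2) with*

$$\mathrm{CR}=\frac{\int d_H\,d\pi_H}{2(\lambda+C_{\rm LS})}>0.$$

*Here $\pi_H$ is the unique invariant measure of $P_H$, and $d_H(z)$ is the expectation of $D_1$ on $F_H$ when $Z_0=z$. In particular, the rate depends on $f$ only through $H$.*

*Proof.* Consider states with $x_k\to0$ and $x_k/\sigma_k\to z\in\mathcal Z$. Then $\sigma_k\to0$, and $F(\sigma_k\,\cdot)/\sigma_k^2\to F_H$ locally uniformly. Run one iteration from each of these states with the same samples.

On $F_H$ there are almost surely no ties, either in the ranking or in a finite search. So all comparisons agree with those on $F_H$ for large $k$. With perfect line search, the minimizers stay bounded by (F), and therefore converge to the unique minimizer for $F_H$.

In all cases, $(Z_1,D_1)$ converges almost surely to its counterpart on $F_H$. Since $D_1$ is bounded in $L^2$,

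$$\mathbb E_{x_k,\sigma_k}\psi(Z_1)\to P_H\psi(z),\qquad\mathbb E_{x_k,\sigma_k}D_1\to d_H(z)\tag{16}$$

for every bounded continuous $\psi$.

Taking $F=F_H$ in (16) shows that $P_H$ is Feller and that the bounded function $d_H$ is continuous. For general $F$, it follows that (16) holds uniformly as $x\to0$, for $x/\sigma$ in any compact subset of $\mathcal Z$.

By Lemma 4.1, $X_t\to0$ and the empirical measures $\hat\pi_t$ of $(Z_t)$ are tight. Hence (5) holds with $P=P_H$, and

$$\frac1t\sum_{k<t}\mathbb E_kD_{k+1}-\hat\pi_t(d_H)\to0\quad\text{almost surely}.$$

Lemmas 2.1 and 4.2 give $\hat\pi_t\to\pi_H$. By the strong law,

$$\frac1t\ln\frac{F(X_0)}{F(X_t)}=\frac1t\sum_{k\le t}D_k\to\int d_H\,d\pi_H$$

almost surely. The $L^2$ bound gives convergence in $L^1$, and the limit is positive by Lemma 4.1. Finally, $\ln F(x)-2\ln\|x\|$ is bounded, which yields (2). □

## 5 SUMMARY AND DISCUSSION

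The learning rates of the dichotomic line search with bisection do not form an ergodic chain in the sense assumed in [8]. For small tolerances they still have a unique invariant measure, and this suffices for the convergence rate and its large-dimension limit. The threshold on the tolerance does not depend on the dimension.

With an elitist line search, neither the sphere function nor knowledge of the distance to the optimum is needed. Convergence under (F) is global and almost sure, at the rate of the quadratic model.

Our results have the following limits. Theorems 3.8 and 3.9 require $\beta=1/2$ and a very small tolerance, and we have not computed $\varepsilon_0$. For $\varepsilon=0.2$ we disprove (A3) but do not decide whether the rate exists. The algorithm of Section 3 accepts worse points, and we prove $\mathrm{CR}_n>0$ only for large $n$. Theorem 4.3 gives a positive rate in every dimension $n\ge2$, but does not quantify its dependence on $n$ and $H$.
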